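\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{booktabs,tabularx,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cube}{\{-1,1\}}
\newcommand{\Conj}{\mathrm{AND}}
\newcommand{\Disj}{\mathrm{OR}}
\newcommand{\son}{\mathrm{on}}
\newcommand{\soff}{\mathrm{off}}
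\newcommand{\Var}{\operatorname{Var}}

\title{\Large\bfseries The Statistical-Query Complexity of Learning XOS Functions,\\
and a Lower Bound for Monotone DNF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning a fractionally subadditive (XOS) function of $n$
variables with range $[0,1]$ to error $\eps$ under the uniform distribution.
Feldman and Vondr\'ak gave an algorithm with running time
$n\cdot n_\eps^{O(1/\eps)}$, where $n_\eps=\min\{n,2^{1/\eps}\}$. For large
$n$ its dependence on the accuracy is $2^{O(1/\eps^2)}$, while their lower
bound is $2^{\Omega(1/\eps)}$. We close this gap in the statistical-query (SQ)
model, up to logarithmic factors in the exponent. For every $n\ge\eps^{-10}$,
an SQ learner needs $n_\eps^{\Omega(1/(\eps\log^3(1/\eps)))}$ queries or
inverse tolerance, for both $\ell_1$ and $\ell_2$ error. The hard functions
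encode monotone DNF formulas. Consequently, learning $n$-term monotone DNF
under the uniform distribution has SQ cost
$n^{\Omega(\log n/(\log\log n)^3)}$, even to accuracy $1/2+o(1)$. This nearly
matches the classical $n^{O(\log n)}$ upper bound. The proof constructs a
narrow, rarely satisfied monotone DNF whose falsifying assignments match a
product distribution in all low-degree moments, up to an error
superpolynomially small in the size of the formula.
\end{abstract}

\section{Introduction}

Fractionally subadditive, or XOS, functions are the maxima of nonnegative
additive set functions. They are a standard model of valuations in
combinatorial auctions, and they include all normalized monotone submodular
functions \citep{Lehmann2006,Feige2009}. We consider the problem of learning
an unknown XOS function $f$ of $n$ variables with range $[0,1]$. The learner
must find $h$ with
\[
\|h-f\|_1\le\eps\qquad\text{or}\qquad\|h-f\|_2\le\eps
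\]
under the uniform distribution. Put $n_\eps:=\min\{n,2^{1/\eps}\}$.
\citet{FV2015} solve this problem from random examples in time
$n\cdot n_\eps^{O(1/\eps)}$, and prove that $2^{\Omega(1/\eps)}$ examples are
necessary. These bounds are close when $n$ is small. For large $n$ they leave
the exponent between $1/\eps$ and $1/\eps^2$.

The gap comes from an exhaustive search. The algorithm identifies
$2^{O(1/\eps)}$ influential variables and then considers every monomial of
degree $O(1/\eps)$ in them. The same search appears in learning monotone DNF.
There it is responsible for the running time
$\mathrm{poly}(n)\cdot s^{O(\log s)}$ for formulas with $s$ terms
\citep{Servedio2004}. The usual way to show that such a search is unavoidable
is to prove a lower bound in the statistical-query (SQ) model of
\citet{Kearns1998}, in which all of these algorithms can be run.

For general DNF, the SQ lower bound hides a parity on a few variables
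\citep{BFJKMR1994}. Monotonicity defeats this approach, because the degree-one
Fourier coefficients of a monotone function reveal its influential variables.
We instead make many variables equally influential and hide a
\emph{partition} of them into blocks. The target is the OR of one formula per
block. Each block must then be satisfied rarely. The obstacle is that natural
rare monotone events, such as conjunctions, create pairwise correlations that
expose the blocks.

\paragraph{A nearly matching lower bound.}
Say that an SQ algorithm has \emph{cost} at most $Q$ if it makes at most $Q$
queries, each of tolerance at least $1/Q$. For all sufficiently small $\eps$
and all $n\ge\eps^{-10}$, we prove that learning XOS functions to $\ell_1$
error $\eps$ has cost at least
\begin{equation}
n_\eps^{\,c/(\eps\log^3(1/\eps))},
\label{eq:intro-xos}
\end{equation}
where $c>0$ is an absolute constant (Theorem~\ref{thm:xos}). Cost
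$n+n_\eps^{O(1/\eps)}$ suffices even for $\ell_2$ error
(Proposition~\ref{prop:upper}). For SQ algorithms, the exponent for large $n$
is therefore $1/\eps^2$, up to logarithmic factors.

\paragraph{Rare formulas with an affine mean.}
The first ingredient removes the correlations on average. A random conjunction
of $L$ variables is satisfied at $x\in\cube^w$ with probability
$2^{-L}(1+\bar x)^L$, where $\bar x$ is the mean of the coordinates. We cancel
the curvature of this function by intersecting the conjunction with a DNF that
has a Poisson number of random terms of width $O(L\log L)$. For a suitable
random intensity, the resulting formula $\gamma$ satisfies
\begin{equation}
\E[\gamma(x)]=\kappa(1+b\bar x)\pm4^{-L}
\label{eq:intro-affine}
\end{equation}
at all typical $x$, with $\kappa=2^{-L+o(L)}$ (Lemma~\ref{lem:gadget}). The
probability that many independent copies are all false is then close to the
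exponential of an affine function, which is proportional to a product density.

\paragraph{From an average to one Boolean formula.}
Sampling alone leaves errors that are inverse polynomial in the size of the
formula, and an efficient learner could detect them. The second ingredient
reduces these errors to $2^{-L^2}$ without increasing the width. We install
\emph{switches} in advance. A switch of order $j$ changes the formula only on
a subcube of measure about $2^{-L-j}$, although both of its states are
monotone DNFs of width at most $L+1$. The switches of one order can move the
low-degree Fourier coefficients in every direction, far enough to cancel the
rounding error of the previous order (Lemma~\ref{lem:range} and
Theorem~\ref{thm:block}).

\paragraph{Monotone DNF.}
The resulting targets are monotone DNFs of width $k$ with at most $2^k$ terms
(Theorem~\ref{thm:main}). The XOS bound follows with $k\approx1/(4\eps)$.
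With $k\approx\log_2n$, we find that learning $n$-term monotone DNF has SQ cost
\begin{equation}
n^{\Omega(\log n/(\log\log n)^3)}
\label{eq:intro-dnf}
\end{equation}
(Corollary~\ref{cor:dnf}). We are not aware of an earlier superpolynomial SQ
lower bound for this class with noiseless labels under the uniform
distribution.

Our lower bounds are unconditional and allow arbitrary hypotheses. They apply
to SQ algorithms. We do not claim a lower bound on the running time of all
learners from random examples.

\section{Related Work}
\label{sec:related}

Our results bear on two lines of work, compared in Table~\ref{tab:related}.

\subsection{Learning Valuation Functions}

\citet{BalcanHarvey2018} initiated the study of learning submodular functions
from random examples. \citet{BCIW2012} treated XOS functions under arbitrary
distributions with multiplicative error. Under the uniform distribution,
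\citet{FV2016} learn XOS functions in time
$2^{O(1/\eps^4)}\mathrm{poly}(n)$. \citet{FV2015} show that degree
$\Theta(1/\eps)$ is necessary and sufficient for $\ell_2$ approximation, and
obtain the bounds quoted above. Their lower bound embeds monotone DNF into XOS
functions and applies an information-theoretic bound of \citet{BBL1998}. We
use their idea of embedding monotone DNF, with a different family of formulas.
For submodular functions with $\ell_2$ error, the upper and lower bounds of
\citet{FV2015} already agree at $2^{\widetilde\Theta(\eps^{-4/5})}$.

\subsection{Monotone DNF and Statistical Queries}

Monotone DNF is efficiently learnable with membership queries
\citep{Valiant1984}. Whether uniform random examples suffice is a
long-standing question. At constant error, polynomial-size DNF is learnable in
time $n^{O(\log n)}$ \citep{Verbeurgt1990}. Polynomial time is known for
monotone DNF with $2^{O(\sqrt{\log n})}$ terms \citep{Servedio2004} and for
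monotone functions with polynomial-size decision trees \citep{OS2007}.

The closest lower bounds are those of \citet{FLS2011}. They prove
superpolynomial SQ bounds for monotone formulas of depth three at accuracy
$1-o(1)$, and of depth four at accuracy $1/2+o(1)$. \citet{DFTWW2015} obtain SQ
bounds for \emph{agnostic} learning from monotone functions that are close to
functions with no low-degree Fourier weight. In that setting label noise can
cancel the unwanted coefficients. With noiseless labels, the cancellation must
take place inside the monotone formula.

Several of our tools are established. Random monotone DNFs with sharp
thresholds go back to \citet{Talagrand1996}, and \citet{OW2007} use them to
approximate majority. Deriving SQ bounds by hiding a moment-matching
distribution is the method of \citet{DKS2017}. Rounding a vertex of a polytope
with few equations is a standard discrepancy argument \citep{BeckFiala1981}.
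What we add is the mixture with an affine mean and the correction scheme that
preserves monotonicity and width.

\begin{table}[t]
\centering
\caption{Learning under the uniform distribution with noiseless labels.}
\label{tab:related}
\small
\begin{tabularx}{\textwidth}{@{}>{\raggedright\arraybackslash}p{3.3cm}>{\raggedright\arraybackslash}p{3.8cm}>{\raggedright\arraybackslash}p{3.6cm}>{\raggedright\arraybackslash}X@{}}
\toprule
Paper & Class & Type of bound & Bound\\
\midrule
\citet{FV2015} & XOS & Upper, time & $n\cdot n_\eps^{O(1/\eps)}$\\
\citet{FV2015} & XOS & Lower, examples & $2^{\Omega(1/\eps)}$\\
\textbf{This work} & \textbf{XOS} & \textbf{Lower, SQ} &
 $n_\eps^{\Omega(1/(\eps\log^3(1/\eps)))}$\\
\midrule
\citet{Servedio2004} & Monotone DNF & Upper, time &
 $\mathrm{poly}(n)\,s^{O(\log s)}$\\
\citet{FLS2011} & Monotone, depth $3$ or $4$ & Lower, SQ & $n^{\omega(1)}$\\
\textbf{This work} & \textbf{Monotone DNF} & \textbf{Lower, SQ} &
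 $s^{\Omega(\log s/(\log\log s)^3)}$\\
\bottomrule
\end{tabularx}
\begin{minipage}{0.96\linewidth}
\footnotesize
\emph{Note.} Our XOS row assumes $n\ge\eps^{-10}$. The DNF rows concern
formulas with $s\le n$ terms and constant error.
\end{minipage}
\end{table}

\section{Problem Setup and Statistical Queries}
\label{sec:setup}

We write $\log$ for the natural logarithm. Inputs lie in $\cube^n$, with $1$
meaning true, and Boolean functions take values in $\{0,1\}$. The mean of the
coordinates of $x$ is $\bar x$. The symbol $\E_x$ denotes the average over a
uniform input. Norms and inner products of functions refer to this average
unless a subscript names another measure. The symbols $\E$ and $\Prb$ refer to
the randomness of our constructions. We write $\chi_S(x)=\prod_{i\in S}x_i$ and
$\widehat f(S)=\langle f,\chi_S\rangle$, and identify a function with its
multilinear extension.

For a set $C$ of variables, $\Conj_C$ and $\Disj_C$ are their conjunction and
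disjunction. A \emph{monotone DNF} of width at most $k$ is an OR of terms
$\Conj_C$ with $1\le|C|\le k$. A function is \emph{XOS} if it is a finite
maximum of functions $x\mapsto\sum_{i:x_i=1}c_i$ with all $c_i\ge0$.

\subsection{Statistical Queries}

\begin{definition}[SQ learning, \citealp{Kearns1998}]
Let $f:\cube^n\to[0,1]$. An oracle of tolerance $\tau$ for $f$ answers a query
$\phi:\cube^n\times[0,1]\to[-1,1]$ with any number within $\tau$ of
$\E_x\phi(x,f(x))$. An algorithm has \emph{cost} at most $Q$ if it always halts
after at most $Q$ queries to an oracle of tolerance $1/Q$. It may be adaptive,
randomized, and computationally unbounded. It learns a class to $\ell_p$ error
$\eps$ if, for every target $f$ in the class and every such oracle, its output
$h$ satisfies $\|h-f\|_p\le\eps$ with probability at least $2/3$.
\end{definition}

\subsection{Parameters and Standard Tools}

The construction depends on one integer $L$, which is always assumed to exceed
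a sufficiently large absolute constant. All implicit constants are absolute.
Put
\begin{equation}
w=L^5,\qquad W=\lceil10L\log L\rceil,\qquad
D=\left\lfloor\frac{L}{1000\log_2(4w)}\right\rfloor.
\label{eq:parameters}
\end{equation}
Here $w$ is the number of variables in a block, $L+W$ bounds the width, and
$D$ is the degree up to which we match moments. Let $\Pi$ be the orthogonal
projection onto polynomials of degree at most $D$ on $\cube^w$, and let $K$ be
the dimension of that space. Then
\begin{equation}
K\le(4w)^D\le2^{L/1000},\qquad \|\Pi F\|_2\le\sqrt K\,\|F\|_1
\quad\text{for every }F.
\label{eq:projection}
\end{equation}

We use Hoeffding's inequality, which bounds the measure of
$\{x\in\cube^w:|\bar x|>\delta\}$ by $2e^{-w\delta^2/2}$. We also use the
Efron--Stein inequality: if $X$ is a function of independent random variables
and $X^{(i)}$ is obtained by resampling the $i$th one, then
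$\Var X\le\frac12\sum_i\E(X-X^{(i)})^2$. See \citet{BLM2013} for both.

\section{Random Gadgets with an Affine Mean}
\label{sec:gadget}

This section constructs the random formula in \eqref{eq:intro-affine}. We first
choose the distribution of its intensity.

\subsection{The Mixing Law}

\begin{lemma}[Mixing law]
\label{lem:mixing}
There are a random variable $t\in(0,L^2]\cup\{\infty\}$ with
$\Prb(t=\infty)\ge L^{-3}$ and numbers $\alpha\in[\frac1{2L^3},2]$ and
$b\in(0,5L]$ such that, for every $u>0$ with $u^W\in[\frac12,2]$,
\begin{equation}
\Bigl|u^L\,\E\bigl[1-e^{-tu^W}\bigr]-\alpha\bigl(1+b(u-1)\bigr)\Bigr|\le2^{-L}.
\label{eq:mixing}
\end{equation}
\end{lemma}

\begin{proof}
We write down an exact signed mixture and then repair its negative part. Put
\[
\lambda=u^W,\quad p=\frac LW,\quad p'=\frac{L-1}W,\quad
t_0=e^{-L},\quad t_1=L^{-3},\quad t_2=L^2.
\]
Since $p\le1/(10\log L)$, we have $t_1^p\ge\frac12$, $1\le t_2^p\le2$, and
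$u^L=\lambda^p\le2$.

\emph{Step 1: a signed mixture.} Define
$\rho(t)=Wt^{p'-1}(t^{1/W}-t_1^{1/W})$ for $t>0$. The identity
$\int_0^\infty t^{p-1}e^{-t\lambda}\,dt=\Gamma(p)\lambda^{-p}$, applied to $p$
and $p'$, gives
\begin{equation}
A(u):=-u^L\int_0^\infty\rho(t)e^{-t\lambda}\,dt
=W\bigl(t_1^{1/W}\Gamma(p')\,u-\Gamma(p)\bigr).
\label{eq:affine}
\end{equation}
Thus $A$ is affine. Let
\[
\omega:=-\int_0^{t_2}\rho(t)\,dt
=\frac{W^2t_2^p}{L}\left[\Bigl(\frac{t_1}{t_2}\Bigr)^{1/W}\frac L{L-1}-1\right].
\]
We have $e^{-1/(2L)}\le(t_1/t_2)^{1/W}\le1$ and $L/(L-1)\ge e^{1/L}$. The
bracket therefore lies in $[\frac1{2L},\frac1{L-1}]$, and
\begin{equation}
1\le\frac{W^2}{2L^2}\le\omega\le L.
\label{eq:atom}
\end{equation}
For $t\ge t_2$ we have $0\le\rho(t)\le W$. Truncating \eqref{eq:affine} at
$t_2$ yields
\begin{equation}
\left|A(u)-u^L\Bigl(\omega+\int_0^{t_2}\rho(t)(1-e^{-t\lambda})\,dt\Bigr)\right|
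\le4We^{-L^2/2}.
\label{eq:truncated}
\end{equation}

\emph{Step 2: removing the negative part.} Let $v(t)=t\rho(t)$. From
$e^y-1\ge y$ we get $v(t)\ge t^{p'}t_1^{1/W}\log(t/t_1)$. Hence
$v(t)\ge\frac12\log(t/t_1)$ for $t\ge t_1$, and $v(t)\ge\log(t/t_1)$ for
$t\le t_1$. The function $\sigma=\max\{1-v,0\}$ on $[0,1]$ thus vanishes beyond
$e^2t_1$, and $\int_0^1\sigma\le e^2t_1+t_1\le9t_1$.

Let $\bar\sigma$ be the orthogonal projection of $\sigma$, under Lebesgue
measure on $[0,1]$, onto polynomials of degree less than $L$. The $j$th shifted
Legendre polynomial has absolute value at most $1$ on $[0,1]$ and squared norm
$1/(2j+1)$. Therefore
\[
|\bar\sigma(t)|\le\sum_{j<L}(2j+1)\int_0^1\sigma\le9L^2t_1\le1
\qquad(0\le t\le1).
\]
Define $\tilde v=v+(\sigma-\bar\sigma)\one_{[0,1]}$. Since $v+\sigma=\max\{v,1\}$
on $[0,1]$, the function $\tilde v$ is nonnegative. Also $\tilde v\le2$ on
$(0,t_1]$ and $\tilde v\le2W+2$ on $(0,t_2]$.

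\emph{Step 3: the cost of the repair.} On $[0,1]$, the function
$t\mapsto(1-e^{-t\lambda})/t$ lies in $[0,2]$ and is within $2^{L+1}/(L+1)!$ of
its Taylor polynomial of degree $L-1$. The function $\sigma-\bar\sigma$ is
orthogonal to that polynomial, and $\int_0^1|\sigma-\bar\sigma|\le2$. So
replacing $\rho(t)$ by $\tilde v(t)/t$ changes the integral in
\eqref{eq:truncated} by at most $2^{L+2}/(L+1)!$. Omitting the interval
$(0,t_0)$ changes it by at most a further $4e^{-L}$. Consequently
\begin{equation}
\left|A(u)-u^L\Bigl(\omega+\int_{t_0}^{t_2}\frac{\tilde v(t)}t(1-e^{-t\lambda})\,dt\Bigr)\right|
\le2^{-L}.
\label{eq:repaired}
\end{equation}

\emph{Step 4: normalization.} Let
$\Lambda=\omega+\int_{t_0}^{t_2}\tilde v(t)\,dt/t$. Then
$1\le\Lambda\le L+(2W+2)(L+2\log L)\le L^3$. Give $t$ mass $\omega/\Lambda$ at
$\infty$ and density $\tilde v(t)/(\Lambda t)$ on $[t_0,t_2]$. Dividing
\eqref{eq:repaired} by $\Lambda$ gives \eqref{eq:mixing}, with
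$\alpha=A(1)/\Lambda$ and $b=A'(1)/A(1)$. At $u=1$, \eqref{eq:repaired} shows
that $\omega/2\le A(1)\le2\Lambda$, which gives the bounds on $\alpha$.
Finally, $\Gamma(p')\le1/p'$ implies $0<A'(1)\le W^2/(L-1)$. With
\eqref{eq:atom} this gives $0<b\le4L^2/(L-1)\le5L$.
\end{proof}

\subsection{Heads and Gadgets}

A \emph{random head} $H\subseteq[w]$ is the set of values taken by $L$
independent uniform draws from $[w]$.

\begin{definition}[Random gadget]
Draw a random head $H$ and, independently, $t$ from Lemma~\ref{lem:mixing}. If
$t=\infty$, put $\gamma=\Conj_H$. Otherwise draw a Poisson number, with mean
$t2^W$, of independent sets $C_1,C_2,\ldots$, each formed by $W$ independent
uniform draws from $[w]$. Put
\[
\gamma=\Conj_H\wedge\bigvee_i\Conj_{C_i}.
\]
\end{definition}

A gadget is a monotone DNF of width at most $L+W$, and $\gamma\le\Conj_H$. Its
expected number of terms is at most $L^22^W$. Put $\kappa=\alpha2^{-L}$ and
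$\mu(x)=\E[\gamma(x)]$. Call $x\in\cube^w$ \emph{typical} if
$|\bar x|\le1/(2W)$.

\begin{lemma}[Affine mean]
\label{lem:gadget}
The atypical inputs have measure at most $2^{-2L^2}$. Every typical $x$
satisfies
\[
|\mu(x)-\kappa(1+b\bar x)|\le4^{-L},\qquad \mu(x)\le2^{1-L},\qquad
|b\bar x|\le\tfrac12.
\]
\end{lemma}

\begin{proof}
Hoeffding's inequality bounds the atypical measure by
$2e^{-w/(8W^2)}\le2^{-2L^2}$. Let $x$ be typical and put $u=1+\bar x$, so that
$u^W\in[\frac12,2]$. A uniformly drawn variable is true with probability $u/2$.
The head is therefore satisfied with probability $(u/2)^L\le2^{1-L}$. Given a
finite $t$, the number of satisfied sets $C_i$ is Poisson with mean $tu^W$.
Hence $\mu(x)=2^{-L}u^L\E[1-e^{-tu^W}]$, and Lemma~\ref{lem:mixing} applies.
The last bound follows from $b\le5L$.
\end{proof}

\begin{lemma}[Collisions]
\label{lem:collisions}
Independent random heads $H,H'$ satisfy
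\[
\E\,4^{-|H|}\le2\cdot4^{-L},\qquad
\E\,4^{-|H\cup H'|}\le2\cdot4^{-2L},\qquad
\Prb\bigl(|H\cup H'|<1.99L\bigr)\le2^{-3L}.
\]
\end{lemma}

\begin{proof}
Given the past, each of the $2L$ draws repeats an earlier value with
probability at most $2L/w$. The number $X$ of repeats thus satisfies
$\E4^X\le(1+6L/w)^{2L}\le2$, which gives the first two bounds. A union bound
over the positions of the repeats gives
$\Prb(X\ge L/100)\le2^{2L}(2L/w)^{L/100}\le2^{-3L}$.
\end{proof}

\section{Matching Moments with a Single Formula}
\label{sec:block}

Throughout this section fix $\theta\in[2^{-L/10},L^{-2}]$, and define
\begin{equation}
B(x):=\exp\bigl(-\theta(1+b\bar x)\bigr)
=c_B\prod_{i=1}^w(1-\beta x_i)\qquad(x\in\cube^w),
\label{eq:B}
\end{equation}
where $\beta=\tanh(\theta b/w)>0$ and $c_B=\E_xB$. Thus $B/c_B$ is the density
of a product distribution in which each coordinate has mean $-\beta$. Since
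$\theta(1+b)\le\log2$, we have $\frac12\le B\le2$ everywhere. We will construct
a monotone DNF $g$ for which $1-g$ and $B$ have almost the same low-degree
Fourier coefficients.

\subsection{The Bulk and the Switches}

Put
\[
M_0=\lceil2^{0.6L}\rceil,\qquad
M_j=\lceil2^{0.3L}\rceil\quad(1\le j\le L^2),\qquad
M=\lfloor\theta/\kappa-M_0/2\rfloor.
\]
The bounds on $\theta$ and $\alpha$ give $0\le M\le2L\cdot2^L$. The \emph{bulk}
consists of $M$ independent gadgets. Let $U(x)\in\{0,1\}$ indicate that all of
them are false at $x$.

For each $0\le j\le L^2$ we also draw a family $\mathcal A_j$ of $M_j$
\emph{switches of order $j$}, independently of one another and of the bulk. A
switch $a$ has a random head $H_a$ and two states
$\soff_a\le\son_a\le\Conj_{H_a}$, defined as follows.
\begin{enumerate}[label=(\roman*)]
\item For $j=0$, the state $\son_a$ is a random gadget with head $H_a$, and
$\soff_a=0$. We put $Z_a=\varnothing$.
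\item For $j\ge1$, draw a uniform $j$-element set $Z_a\subseteq[w]$
independently of $H_a$. Put $\son_a=\Conj_{H_a}$ and
$\soff_a=\Conj_{H_a}\wedge\Disj_{Z_a}$.
\end{enumerate}
In case (ii), both states are monotone DNFs of width at most $L+1$ with at most
$L^2$ terms. There are at most $2M_0$ switches in total. Define
\[
\Delta_a:=\son_a-\soff_a,\qquad V_a:=\Pi(U\Delta_a).
\]
Apart from overlaps between switches, turning $a$ on subtracts $V_a$ from the
low-degree part of $1-g$. If $\Delta_a(x)=1$, then $x$ is true on $H_a$ and
false on $Z_a$. Hence, for $a\in\mathcal A_j$ and every set $H$,
\begin{equation}
\|\Delta_a\|_1\le2^{-|H_a|-j},\qquad
\|\Delta_a\Conj_H\|_1\le2^{-|H_a\cup H|-j}.
\label{eq:switch-mass}
\end{equation}

\subsection{The Initial Error}

We first show that the bulk, together with half of every switch of order zero,
is close to the target.

\begin{lemma}[Initial error]
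\label{lem:initial}
For typical $x$, we have $|\E U(x)-B(x)|=O(2^{-0.4L})$. Moreover, with
probability $1-o(1)$ the function
$F:=U\cdot\bigl(1-\frac12\sum_{a\in\mathcal A_0}\Delta_a\bigr)$ satisfies
\begin{equation}
\|\Pi(F-B)\|_2\le2^{-0.48L}.
\label{eq:initial}
\end{equation}
\end{lemma}

\begin{proof}
By independence, $\E U=(1-\mu)^M$ and $\E F=(1-\mu)^M(1-M_0\mu/2)$. At a
typical $x$, Lemma~\ref{lem:gadget} gives
\begin{align*}
M\log(1-\mu)&=-M\kappa(1+b\bar x)+O(L2^{-L}),\\
\log(1-M_0\mu/2)&=-\tfrac12M_0\kappa(1+b\bar x)+O(2^{-0.8L}).
\end{align*}
We have $(M+M_0/2)\kappa=\theta+O(2^{-L})$ and $M_0\kappa=O(2^{-0.4L})$. This
proves the first claim, and shows that $|\E F-B|=O(2^{-0.8L})$ at typical
inputs. Since $|F|\le M_0$ everywhere, the atypical inputs are negligible and
$\|\E F-B\|_1=O(2^{-0.8L})$.

Next fix $S$ and consider the variance of $\widehat F(S)$. Resample one bulk
gadget, and let $H,H'$ be its old and new heads. The coefficient changes by at
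most
\[
\Bigl\|(\Conj_H+\Conj_{H'})\Bigl(1+\sum_{a\in\mathcal A_0}\Conj_{H_a}\Bigr)\Bigr\|_1.
\]
By Lemma~\ref{lem:collisions} and Minkowski's inequality, the root mean square
of this quantity is $O(2^{-L}+M_02^{-2L})=O(2^{-L})$. Resampling a switch of
order zero changes the coefficient by at most
$\|\Conj_H+\Conj_{H'}\|_1$, where $H,H'$ are again the old and new heads. The
same bound applies. The Efron--Stein inequality now gives
$\Var\widehat F(S)=O((M+M_0)4^{-L})=O(L2^{-L})$. Summing the variances and
squared biases yields $\E\|\Pi(F-B)\|_2^2=O(KL2^{-L})$. Markov's inequality and
\eqref{eq:projection} prove \eqref{eq:initial}.
\end{proof}

\subsection{The Range of the Switches}

Put $R_j:=M_j2^{-1.03L-j}$. Thus $R_0\ge2^{-0.43L}$, and
$R_j\ge2^{-0.73L-j}$ for $j\ge1$.

\begin{lemma}[Range of the switches]
\label{lem:range}
With probability $1-o(1)$, the following holds for every $0\le j\le L^2$. For
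each polynomial $E$ of degree at most $D$ with $\|E\|_2\le R_j$, there is
$y\in[0,1]^{\mathcal A_j}$ such that
\begin{equation}
\sum_{a\in\mathcal A_j}\bigl(y_a-\tfrac12\bigr)V_a=E.
\label{eq:fractional}
\end{equation}
\end{lemma}

\begin{proof}
The possible left-hand sides of \eqref{eq:fractional} form a compact convex set
with support function $P\mapsto\frac12\sum_a|\langle P,V_a\rangle|$. By the
separating hyperplane theorem, it suffices to prove that
\begin{equation}
\sum_{a\in\mathcal A_j}|\langle P,V_a\rangle|\ge2R_j
\qquad\text{whenever }\deg P\le D\text{ and }\|P\|_2=1.
\label{eq:support}
\end{equation}
We fix $j$ and show that \eqref{eq:support} fails with probability
$2^{-\Omega(L)}$. A union bound over $j$ then completes the proof.

\emph{Step 1: replacing the bulk by $B$.} Let $V_a^*=\Pi(B\Delta_a)$. Condition
on a switch $a\in\mathcal A_j$, and consider
$\langle(U-B)\Delta_a,\chi_S\rangle$ as a function of the bulk. By
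Lemma~\ref{lem:initial} and \eqref{eq:switch-mass}, its mean has absolute value
at most $O(2^{-0.4L})2^{-|H_a|-j}+2\cdot2^{-2L^2}$. By Efron--Stein and
\eqref{eq:switch-mass}, its variance is at most
$2M\,\E_H4^{-|H\cup H_a|-j}$, where $H$ is a fresh head. Average over $a$,
using Lemma~\ref{lem:collisions} and $j\le L^2$, and sum over $S$. This gives
\[
\E\|V_a-V_a^*\|_2^2
=K\cdot O\bigl(4^{-1.4L-j}+M4^{-2L-j}\bigr)\le4^{-1.3L-j}.
\]
By Markov's inequality, except with probability $2^{-0.27L}$,
\begin{equation}
\sum_{a\in\mathcal A_j}\|V_a-V_a^*\|_2\le R_j.
\label{eq:replace}
\end{equation}

\emph{Step 2: switches as point evaluations.} Call $a$ \emph{plain} if either
$j=0$ and its gadget has $t=\infty$, or $j\ge1$ and $H_a\cap Z_a=\varnothing$.
For a plain switch, $\Delta_a$ is the indicator of the subcube that is true on
$H_a$ and false on $Z_a$. Let $\xi_a\in[-1,1]^w$ equal $1$ on $H_a$, $-1$ on
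$Z_a$, and $-\beta$ elsewhere. Since $B$ is proportional to a product density
and $P$ is multilinear,
\[
\langle P,V_a^*\rangle=\E_x[B\Delta_a]\cdot P(\xi_a),
\qquad \E_x[B\Delta_a]\ge2^{-L-j-1}.
\]
Define $q_a=(\chi_S(\xi_a))_{|S|\le D}\in[-1,1]^K$ for plain switches, and
$q_a=0$ otherwise. Writing $\widehat P\in\mathbb R^K$ for the coefficient vector
of $P$, we have in all cases
\begin{equation}
|\langle P,V_a^*\rangle|\ge2^{-L-j-1}\,|\widehat P\cdot q_a|.
\label{eq:evaluation}
\end{equation}

\emph{Step 3: one fixed direction.} Fix $P$ with $\|P\|_2=1$, and choose $S$
maximizing $|\widehat P(S)|(4w)^{|S|}$. Then
$|\widehat P(S)|\ge(4w)^{-D}K^{-1/2}$, and
\[
\sum_{S'\supsetneq S}|\widehat P(S')|
\le|\widehat P(S)|\sum_{i\ge1}w^i(4w)^{-i}=\tfrac13|\widehat P(S)|.
\]
The mixed partial derivative $\partial_SP$ therefore has absolute value at
least $\frac23|\widehat P(S)|$ on $[-1,1]^w$.

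Reveal $Z_a$, the set $H^0$ formed by the first $L-D$ draws of the head, and
also $t$ if $j=0$. The sets $S$, $H^0$ and $Z_a$ fail to be pairwise disjoint
with probability at most $2L^3/w\le\frac12$. So with probability at least
$1/(2L^3)$ they are pairwise disjoint and, if $j=0$, also $t=\infty$. On this
event, for $S'\subseteq S$ let $\xi^{S'}$ be the point associated with the head
$H^0\cup S'$. Multilinearity gives
\[
\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}P(\xi^{S'})
=(1+\beta)^{|S|}\,\partial_SP(\xi^\varnothing).
\]
Hence some $S'$ has $|P(\xi^{S'})|\ge\frac23\,2^{-D}|\widehat P(S)|$. The last
$D$ draws produce the head $H^0\cup S'$ with probability at least $w^{-D}$, as
they may list $S'$ and then repeat the first draw. By \eqref{eq:projection},
\begin{equation}
\E(\widehat P\cdot q_a)^2\ge\frac{2}{9L^3K}(4w)^{-3D}\ge2\cdot2^{-0.005L}.
\label{eq:second-moment}
\end{equation}

\emph{Step 4: all directions at once.} The vectors $q_a$ are independent and
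identically distributed. The expected squared Frobenius distance between
$M_j^{-1}\sum_aq_aq_a^\top$ and its mean is at most $K^2/M_j$. Except with
probability $2^{-0.28L}$, this distance is at most $2^{-0.005L}$. Then
\eqref{eq:second-moment} implies
$\sum_a(\widehat P\cdot q_a)^2\ge M_j2^{-0.005L}$ for every unit vector
$\widehat P$. Since $|\widehat P\cdot q_a|\le\sqrt K$, \eqref{eq:evaluation}
gives
\[
\sum_{a\in\mathcal A_j}|\langle P,V_a^*\rangle|
\ge M_j2^{-1.006L-j-1}\ge3R_j.
\]
Together with \eqref{eq:replace}, this proves \eqref{eq:support}.
\end{proof}

\subsection{Setting the Switches}

We now set the switches one order at a time, as in Algorithm~\ref{alg:set}. Let
$G_j(x)\in\{0,1\}$ indicate that the current state of every switch is false at
$x$, just before order $j$ is processed. The \emph{residual} at that moment is
\begin{equation}
E_j:=\Pi(UG_j-B)-\frac12\sum_{i\ge j}\sum_{a\in\mathcal A_i}V_a
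\qquad(0\le j\le L^2+1).
\label{eq:residual}
\end{equation}
It counts every unprocessed switch as half on.

\begin{algorithm}[ht]
\caption{Setting the switches}
\label{alg:set}
\begin{algorithmic}[1]
\State Put every switch in its off state
\For{$j=0,1,\ldots,L^2$}
  \State Choose a vertex $y$ of the polytope
  $\{y\in[0,1]^{\mathcal A_j}:\sum_a(y_a-\frac12)V_a=E_j\}$
  \State Turn on the switches in $I_j:=\{a\in\mathcal A_j:y_a=1\}$
\EndFor
\State \Return the OR $g$ of the bulk gadgets and the current states of all switches
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Moment-matching block]
\label{thm:block}
For every $\theta\in[2^{-L/10},L^{-2}]$ there is a monotone DNF $g$ on $w$
variables, of width at most $L+W$ and with at most $2^{W+1.5L}$ terms, such that
\[
\|\Pi(1-g-B)\|_2\le2^{-L^2}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:collisions} and a union bound, with probability $1-o(1)$ all
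distinct switches $a,a'$ satisfy $|H_a\cup H_{a'}|\ge1.99L$, and hence
$|H_a|\ge0.99L$. The expected number of terms in the bulk and in all states of
the switches is $2^{W+L+o(L)}$. By Markov's inequality it is at most
$2^{W+1.5L}$ with probability $1-o(1)$. Fix an outcome that has these two
properties and satisfies the conclusions of Lemmas~\ref{lem:initial}
and~\ref{lem:range}. Every setting of the switches then gives a formula of the
required width and size.

We prove by induction that $\|E_j\|_2\le R_j$ for $j\le L^2$. By
Lemma~\ref{lem:range}, this also shows that each polytope in
Algorithm~\ref{alg:set} is nonempty.

\emph{Base case.} Initially only switches of positive order can be true.
Therefore $\|1-G_0\|_1$ and $\sum_{j\ge1}\sum_{a\in\mathcal A_j}\|\Delta_a\|_1$
are both at most $L^2M_12^{-0.99L}$. By \eqref{eq:projection} and
\eqref{eq:initial},
\[
\|E_0\|_2\le2^{-0.48L}+2\sqrt K\,L^2M_12^{-0.99L}\le R_0.
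\]

\emph{Inductive step.} Define the overlap error
$\Xi_j:=\sum_{a\in I_j}\Delta_a-(G_j-G_{j+1})$. We claim that
\begin{equation}
0\le\Xi_j\le\sum_{a\in I_j}\sum_{a'\ne a}\Delta_a\Conj_{H_{a'}},
\label{eq:overlap}
\end{equation}
where $a'$ ranges over switches of all orders. Fix $x$. If no $a\in I_j$ has
$\Delta_a(x)=1$, then no state changes its value at $x$, and $\Xi_j(x)=0$. If
some $a\in I_j$ has $\Delta_a(x)=1$ and the head of no other switch is
satisfied, then $G_j(x)=1$ and $G_{j+1}(x)=0$, so again $\Xi_j(x)=0$. In the
remaining case at least two heads are satisfied. The right-hand side of
\eqref{eq:overlap} is then at least $\sum_{a\in I_j}\Delta_a(x)\ge1$, while
$G_j(x)-G_{j+1}(x)\in\{0,1\}$. This proves \eqref{eq:overlap}. With
\eqref{eq:switch-mass} it gives $\|\Xi_j\|_1\le2M_0^2\,2^{-1.99L-j}$.

By \eqref{eq:residual} and the choice of $y$,
\[
E_{j+1}
=E_j-\sum_{a\in\mathcal A_j}\bigl(\one[a\in I_j]-\tfrac12\bigr)V_a+\Pi(U\Xi_j)
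=\sum_{a:\,0<y_a<1}y_aV_a+\Pi(U\Xi_j).
\]
The polytope is cut out of a cube by $K$ equations, so a vertex has at most $K$
fractional coordinates. Using \eqref{eq:projection} and
\eqref{eq:switch-mass},
\begin{equation}
\|E_{j+1}\|_2\le K^{3/2}2^{-0.99L-j}+2\sqrt K\,M_0^2\,2^{-1.99L-j}
\le2^{-0.77L-j}.
\label{eq:contraction}
\end{equation}
For $j<L^2$ this is at most $R_{j+1}$, which completes the induction.

At the end $1-g=UG_{L^2+1}$, so $E_{L^2+1}=\Pi(1-g-B)$. The theorem follows
from \eqref{eq:contraction} with $j=L^2$.
\end{proof}

\section{Hiding the Blocks}
\label{sec:hiding}

Let $m$ be an integer with $L^2\le m\le2^{L/11}$. Put $N=mw$ and
$\theta=(\log2)/m$, and take $g$ from Theorem~\ref{thm:block}. A uniformly
random permutation $\pi$ of $[N]$ splits $x\in\cube^N$ into $m$ ordered blocks
$x^1,\ldots,x^m$ of $w$ coordinates each. Define
\begin{equation}
f_\pi(x):=\bigvee_{i=1}^mg(x^i),\qquad
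F_0(x):=\prod_{i=1}^mB(x^i)=\tfrac12\,e^{-(b\log2)\bar x}.
\label{eq:target}
\end{equation}
The function $F_0$ does not depend on $\pi$. We will answer every query as
though $1-f_\pi$ were equal to $F_0$. The bounds
$1\le\E_xe^{y\bar x}\le e^{y^2/(2N)}$ and $b\le5L$ give
\begin{equation}
\E_xF_0\le1,\qquad
\|F_0-\tfrac12\|_2^2\le\tfrac14\bigl(e^{2b^2/N}-1\bigr)\le\frac{25L^2}N.
\label{eq:reference}
\end{equation}

\subsection{A Single Query}

\begin{lemma}[Indistinguishability]
\label{lem:single}
Every $\psi:\cube^N\to[-1,1]$ satisfies
\[
\E_\pi\bigl|\langle\psi,\,1-f_\pi-F_0\rangle\bigr|\le m^{-D/5}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: discarding the low-degree error.} On one block, let
$\varphi=1-g-B$ and $\zeta=(\varphi-\Pi\varphi)/B$. Then
$1-g=B(1+\zeta)+\Pi\varphi$. The blocks are disjoint, $\|1-g\|_1\le1$, and
$\|\Pi\varphi\|_1\le2^{-L^2}$. Replacing one factor at a time gives
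\begin{equation}
\Bigl\|1-f_\pi-F_0\prod_{i=1}^m\bigl(1+\zeta(x^i)\bigr)\Bigr\|_1
\le m2^{-L^2}(1+2^{-L^2})^m\le2m2^{-L^2}.
\label{eq:hybrid}
\end{equation}

\emph{Step 2: changing the measure.} Let $\nu$ be the product distribution in
which each coordinate has mean $-\beta$. On one block its density is $B/c_B$.
For every $P$ of degree at most $D$,
\[
\langle\zeta,P\rangle_\nu=c_B^{-1}\langle\varphi-\Pi\varphi,P\rangle=0.
\]
Thus, in the orthonormal product basis of $\nu$, the expansion of $\zeta$
involves only sets of size at least $D+1$.

We next bound the norm of $\zeta$. Jensen's inequality gives
$c_B\ge e^{-\theta}$, so $\E_xg\le1-c_B+2^{-L^2}\le2\theta$. Also
$|1-B|\le2\theta|1+b\bar x|$, so
$\|1-B\|_2^2\le4\theta^2(1+b^2/w)\le\theta$. Hence
$\|\varphi\|_2^2\le6\theta$. Since $B$ and $c_B$ are at least $\frac12$,
\[
\langle\zeta,\zeta\rangle_\nu\le4\|\varphi\|_2^2\le24\theta\le17/m.
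\]

For $1\le\ell\le m$ put $X_\ell=\sum_{|I|=\ell}\prod_{i\in I}\zeta(x^i)$, where
$I\subseteq[m]$. Its summands are orthogonal under $\nu$, so
$\langle X_\ell,X_\ell\rangle_\nu\le17^\ell/\ell!$. On $\cube^N$ the density of
$\nu$ is $F_0/\E_xF_0$. By \eqref{eq:reference} and \eqref{eq:hybrid},
\begin{equation}
\bigl|\langle\psi,1-f_\pi-F_0\rangle\bigr|
\le2m2^{-L^2}+\sum_{\ell=1}^m|\langle\psi,X_\ell\rangle_\nu|.
\label{eq:levels}
\end{equation}

\emph{Step 3: averaging over the partition.} A set $S$ can occur in the
$\nu$-expansion of $X_\ell$ only if $|S|\ge\ell(D+1)$ and $S$ lies in the union
of $\ell$ blocks. For a fixed $S$, this has probability at most
\[
\min\Bigl\{1,\binom m\ell\Bigl(\frac\ell m\Bigr)^{\ell(D+1)}\Bigr\}
\le\min\Bigl\{1,\bigl(e(\ell/m)^D\bigr)^\ell\Bigr\}
\le e(\ell/m)^D.
\]
The squared $\nu$-coefficients of $\psi$ sum to at most $1$. Their expected sum
over such sets is therefore at most $e(\ell/m)^D$. By Cauchy--Schwarz, Jensen's
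inequality, and $\ell^D\le D^De^\ell$,
\[
\sum_{\ell=1}^m\E_\pi|\langle\psi,X_\ell\rangle_\nu|
\le\Bigl(\frac Dm\Bigr)^{D/2}\sum_{\ell\ge1}\Bigl(\frac{e(17e)^\ell}{\ell!}\Bigr)^{1/2}
=O(m^{-D/4}),
\]
because $D\le\sqrt m$. Finally, $2m2^{-L^2}\le m^{-D/4}$ since $m\le2^{L/11}$
and $D\le L$. Substituting into \eqref{eq:levels} proves the lemma.
\end{proof}

\subsection{Putting It Together: The Lower Bound}

\begin{theorem}[SQ lower bound for narrow monotone DNF]
\label{thm:main}
There is an absolute constant $c>0$ such that the following holds for all
sufficiently large $k$ and all $n\ge k^{10}$. Put
\[
r=\min\bigl\{n,\ 2^{k/(200\log k)}\bigr\},\qquad Q=r^{\,ck/\log^2k}.
\]
For every SQ algorithm of cost at most $Q$ with output $h:\cube^n\to[0,1]$,
there are a monotone DNF $f$ of width at most $k$ with at most $2^k$ terms, and
an oracle of tolerance $1/Q$ for $f$, such that
\[
\|h-f\|_1\ge\frac12-\frac k{\sqrt r}
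\]
with probability at least $1-1/Q$.
\end{theorem}

\begin{proof}
\emph{Parameters.} Take $L=\lfloor k/(12\log k)\rfloor$ and
$m=\min\{\lfloor n/w\rfloor,\lfloor2^{L/11}\rfloor\}$. If the first term attains
the minimum, then $m\ge\sqrt n$ and $N\ge n/2$, because $w\le\sqrt n/2$.
Otherwise $m\ge r$. In both cases $L^2\le m\le2^{L/11}$, $m\ge\sqrt r$, and
$r/2\le N\le n$. Since $D=\Omega(k/\log^2k)$, we can choose $c$ so that
$Q\le m^{D/20}$.

We have $W+2L\le k$. Hence $f_\pi$ has width at most $k$ and at most
$m2^{W+1.5L}\le2^k$ terms. Regard $f_\pi$ and $F_0$ as functions of the first
$N$ of the $n$ variables. Lemma~\ref{lem:single} still applies, after averaging
$\psi$ over the other variables.

\emph{The oracle.} The true value of a query $\phi$ is
\[
\E_x\phi(x,1)+\bigl\langle\phi(\cdot,0)-\phi(\cdot,1),\,1-f_\pi\bigr\rangle.
\]
Define its \emph{reference value} by replacing $1-f_\pi$ with $F_0$. By
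Lemma~\ref{lem:single}, the two values differ by at most $2Q^{-4}$ in
expectation over $\pi$. They differ by more than $1/Q$ with probability at most
$2Q^{-3}$. The oracle returns the reference value when it is within $1/Q$ of
the true value, and returns the true value otherwise.

\emph{The run.} Fix the random seed and run the algorithm on reference values.
This determines at most $Q$ queries and a hypothesis $h$, none of which depends
on $\pi$. Add the query $\phi_h(x,y)=|h(x)-y|$. Except with probability
$2(Q+1)Q^{-3}\le1/Q$ over $\pi$, all these queries have true values within
$1/Q$ of their reference values. The actual run then coincides with the
reference run. The reference value of $\phi_h$ is
\[
\E_x(1-h)+\langle2h-1,F_0\rangle
=\tfrac12+\langle2h-1,F_0-\tfrac12\rangle\ge\tfrac12-\frac{5L}{\sqrt N},
\]
by \eqref{eq:reference}. Hence
$\|h-f_\pi\|_1\ge\frac12-5L/\sqrt N-1/Q\ge\frac12-k/\sqrt r$. Averaging over the
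seed gives a fixed $\pi$ for which this holds with probability at least
$1-1/Q$.
\end{proof}

\begin{remark}[The bound is not information-theoretic]
There are at most $N!$ targets $f_\pi$. An exhaustive search therefore learns
them to constant error from $O(N\log N)$ examples. The theorem shows that
statistical queries cannot extract this information at comparable cost.
\end{remark}

\section{Learning XOS Functions}
\label{sec:xos}

\subsection{The Lower Bound}

Following \citet{FV2015}, we encode a monotone DNF of width $k$ as an XOS
function with a gap of $1/k$ between its two main values.

\begin{theorem}[XOS functions]
\label{thm:xos}
There is an absolute constant $c>0$ such that, for all sufficiently small
$\eps>0$ and all $n\ge\eps^{-10}$, every SQ algorithm that learns XOS functions
$\cube^n\to[0,1]$ to $\ell_1$ or $\ell_2$ error $\eps$ has cost at least
\[
n_\eps^{\,c/(\eps\log^3(1/\eps))},\qquad n_\eps=\min\{n,2^{1/\eps}\}.
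\]
In particular, for $n\ge2^{1/\eps}$ the cost is
$2^{\Omega(1/(\eps^2\log^3(1/\eps)))}$.
\end{theorem}

\begin{proof}
Since $\|\cdot\|_1\le\|\cdot\|_2$, it suffices to treat $\ell_1$ error. Let
$k=\lfloor1/(4\eps)\rfloor$. For a monotone DNF $f$ of width at most $k$, with
family of terms $\mathcal C$, define
\[
f^*(x)=\max\left\{\max_{C\in\mathcal C}\frac{|\{i\in C:x_i=1\}|}{|C|},\
\Bigl(1-\frac1k\Bigr)\max_{i\in[n]}\one[x_i=1]\right\}.
\]
This is an XOS function with range in $[0,1]$. An unsatisfied term contributes
at most $1-1/k$. Hence $f^*=1-1/k+f/k$, except at the all-false input, where
$f^*=0$. In particular $f^*(x)$ is a known function of $(x,f(x))$. Every query
about $f^*$ is thus a query about $f$ with the same tolerance.

Suppose $\|h^*-f^*\|_1\le\eps$, and let $h$ be $1+k(h^*-1)$ clipped to $[0,1]$.
Then $\|h-f\|_1\le k\eps+2^{-n}\le\frac13$. In Theorem~\ref{thm:main} we have
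$\frac12-k/\sqrt r>\frac13$ and $1/Q<\frac23$. The learner's cost must therefore
exceed $Q$. Finally, $\log r=\Omega(\log n_\eps/\log k)$, which gives the stated
bound.
\end{proof}

\subsection{The Upper Bound}

The next result is the algorithm of \citet{FV2015}, expressed with statistical
queries. We include the short argument to verify its tolerance.

\begin{proposition}[Adapted from \citealp{FV2015}]
\label{prop:upper}
For $n\ge2$ and $\eps\in(0,\frac12)$, XOS functions $\cube^n\to[0,1]$ can be
learned to $\ell_2$ error $\eps$ with $n+n_\eps^{O(1/\eps)}$ statistical queries
of tolerance $n_\eps^{-O(1/\eps)}$.
\end{proposition}

\begin{proof}
\citet[Lemmas 3.1 and 3.3]{FV2015} prove that every such $f$ satisfies
$\sum_{|S|>d}\widehat f(S)^2\le5/(4d^2)$. For $d=\lceil2/\eps\rceil$ this is at
most $\eps^2/3$.

By monotonicity, the derivative $\partial_if$ takes values in $[0,\frac12]$. Its
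mean is $\widehat f(\{i\})$. Comparing $f$ with an additive function that
attains the maximum at $x$ gives $\sum_{i:x_i=1}2\partial_if(x)\le f(x)$.
Averaging over $x$ yields $\sum_i\widehat f(\{i\})\le1$. The hypercontractive
inequality $\sum_S3^{-|S|}\widehat F(S)^2\le\|F\|_{4/3}^2$
\citep[Chapter 9]{ODonnell2014}, applied to $F=\partial_if$, gives
\[
\sum_{S\ni i,\ |S|\le d}\widehat f(S)^2\le3^d\,\widehat f(\{i\})^{3/2}.
\]
Put $\eta=\eps^49^{-d-1}$. The sets of size at most $d$ that contain a variable
with $\widehat f(\{i\})<\eta$ thus carry total weight at most
$3^d\sqrt\eta=\eps^2/3$.

Estimate each $\widehat f(\{i\})$ within $\eta/4$, and let $J$ consist of the
variables with estimate at least $3\eta/4$. Then $J$ contains every variable
with $\widehat f(\{i\})\ge\eta$, and $|J|\le\min\{n,2/\eta\}=n_\eps^{O(1)}$.
Estimate every $\widehat f(S)$ with $S\subseteq J$ and $|S|\le d$ within
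$\eps/\sqrt{3(|J|+1)^d}$, and output the resulting polynomial. By Parseval's
identity its squared error is at most $\eps^2$.
\end{proof}

\section{Monotone DNF: Bounds in Terms of Size}
\label{sec:dnf}

Theorem~\ref{thm:main} controls the number of terms as well as the width. It
therefore applies to the usual parameterization of DNF learning.

\begin{corollary}[Monotone DNF]
\label{cor:dnf}
There is an absolute constant $c>0$ such that the following holds for all
sufficiently large $s$ and all $n\ge s$. Every SQ algorithm that learns
monotone DNF with at most $s$ terms over $\cube^n$ to error
$\frac12-s^{-c/\log\log s}$ has cost at least
\[
s^{\,c\log s/(\log\log s)^3}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $k=\lfloor\log_2s\rfloor$. Then $n\ge k^{10}$
and $r=2^{k/(200\log k)}$. Hence $k/\sqrt r=s^{-\Omega(1/\log\log s)}$ and
$\log Q=\Omega(k^2/\log^3k)$.
\end{proof}

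Taking $s=n$ gives \eqref{eq:intro-dnf}. The bound is already superpolynomial
in $n$ for $s=2^{\sqrt{\log n}\,(\log\log n)^2}$. The polynomial-time range
$s=2^{O(\sqrt{\log n})}$ of \citet{Servedio2004} is thus nearly the largest
possible for SQ algorithms.

\begin{remark}[Bounded total influence]
A DNF of width $k$ has total influence at most $2k$, since each satisfying input
has at most $k$ sensitive coordinates. For $n\ge2^I$, Theorem~\ref{thm:main}
therefore shows that learning monotone Boolean functions of total influence at
most $I$ to constant error has SQ cost $2^{\Omega(I^2/\log^3I)}$. The method of
\citet{OS2007} takes time $\mathrm{poly}(n)\,2^{O(I^2)}$, so its quadratic
exponent is also necessary in this model, up to logarithmic factors.
\end{remark}

\section{Conclusion}

For $n\ge\eps^{-10}$, the SQ cost of learning XOS functions under the uniform
distribution lies between $n_\eps^{\Omega(1/(\eps\log^3(1/\eps)))}$ and
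$n+n_\eps^{O(1/\eps)}$. The same construction shows that polynomial-size
monotone DNF has no polynomial-cost SQ learner. It rests on a mixture of rare
monotone formulas with an affine mean, and on switches that correct low-degree
moments to high precision without increasing the width.

The cubic logarithmic loss in the exponent has two sources. Two factors come
from the width $\Theta(L\log L)$ of the gadgets, and one from the number of
moments to be matched. We do not know whether this loss can be removed. Our
results also do not determine how many examples a computationally unbounded
learner needs for XOS functions, or whether hardness for all efficient learners
follows from a standard cryptographic assumption.

\end{document}
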